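# How Far Can a Transfer-based Prior Guide a Black-box Attack? Near-Tight Bounds for Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prior-guided black-box attacks combine queries to a target model with the gradient of a white-box surrogate, and are usually analyzed one step at a time. We study the limits of the whole attack. We assume that the target loss is convex and that, throughout the perturbation ball, a step along the transfer gradient gains at least a fraction $\alpha$ of the first-order gain of a white-box step. We ask by what factor the attacker's budget must exceed the minimal adversarial perturbation in the worst case. Let $D$ be the dimension, $Q\ge1$ the number of queries, and $\Delta=D/\ln(Q+1)$. Under the $\ell_\infty$ norm, for every fixed $\alpha\in(0,1)$ and large $\Delta$, the optimal factor is
$$\exp\sqrt{\ln(1/\alpha)\,\ln\Delta}$$
up to powers of $\ln\Delta$. The lower bound holds for multi-class linear classifiers whose gradients have cosine similarity $1-o(1)$, even when queries return exact gradients. Under the $\ell_2$ norm, the optimal factor is $\Theta(1/\alpha)$ whenever $\alpha^2\Delta\ge5$, and one query suffices. Attacks that consult the surrogate only at queried points, including the prior-guided random gradient-free algorithms, need a factor $\Omega(\sqrt\Delta)$ even with a perfect surrogate. Our upper bounds use the entire gradient field of the surrogate and do not restrict computation.

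## 1 Introduction

A black-box adversary often has two sources of information: costly queries to the target model, and a surrogate model that it can inspect freely. Dong et al. [1], extending [2], combine them in two prior-guided random gradient-free (PRGF) algorithms. They measure the surrogate by the similarity $\alpha$ between its gradient and the true one, and derive the best weight for this prior in a single gradient estimate.

The adversary's goal, however, is a small adversarial perturbation. For an affine loss, one gradient step settles the matter, and the transfer gradient loses a factor of at most $1/\alpha$. For a multi-class linear classifier the gradient already changes from point to point, and the nearest decision boundary may be invisible from the natural example. An attack could also use the surrogate far more thoroughly than PRGF does. We therefore ask how small a perturbation *any* attack can guarantee when the surrogate is a good prior at *every* point.

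We answer this question for convex losses, up to polylogarithmic factors. The answer differs sharply between the two norms used in [1]. We make the following contributions, where $\Delta=D/\ln(Q+1)$.

1) For every fixed $\alpha\in(0,1)$ and large $\Delta$, we construct linear classifiers on which every $Q$-query $\ell_\infty$ attack loses a factor $\exp\sqrt{\ln(1/\alpha)\ln\Delta}$, up to powers of $\ln\Delta$. Even at $\alpha=0.99$, guaranteeing a constant factor takes $e^{\Omega(D)}$ queries.

2) We match this bound for all convex targets with an attack that uses non-adaptive label queries and unrestricted computation.

3) Under the $\ell_2$ norm, we show that one query and unrestricted computation achieve a factor $O(1/\alpha)$ for all convex targets. This is optimal when $\alpha^2\Delta\ge5$.

4) We observe that PRGF loses a factor $\Omega(\sqrt\Delta)$ on convex targets under both norms. For fixed $\alpha$, its worst-case $\ell_\infty$ guarantee can thus be improved to the subpolynomial rate in 1), and no further.

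Section 2 reviews earlier work, and Section 3 sets up the framework. Section 4 presents the $\ell_\infty$ bounds. Section 5 treats the $\ell_2$ norm and PRGF, and Section 6 concludes. All proofs are in Appendix A.

## 2 Background

### 2.1 Adversarial Setup

We place the natural example at the origin, so that $x\in\mathbb R^D$ is the perturbation. The target is described by a loss $f$ with $f(0)<0$, and $x$ is *adversarial* if $f(x)\ge0$. An example is the largest wrong logit minus the true logit. For multi-class linear classifiers, these losses are exactly the maxima of finitely many affine functions.

We write $\|\cdot\|$ for the attack norm, $\|\cdot\|_*$ for its dual, and $\mathcal B_K=\{x:\|x\|\le K\}$. Given a gradient estimate $v$, projected gradient descent steps along $\operatorname{sign}(v)$ under the $\ell_\infty$ norm and along $v/\|v\|_2$ under the $\ell_2$ norm.

### 2.2 Optimization with a Gradient Prior

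Surrogate gradients guide random search in [1], [2], [3]. Cheng et al. [4] prove convergence rates for prior-guided convex minimization. Ryabchenko et al. [5] obtain rates for finding stationary points with directional hints. Vasin and Gasnikov [6] prove lower bounds for convex minimization with relative gradient errors. These results concern the speed of local progress. An attack on a convex loss is a *maximization* problem, in which a stationary point can be far from optimal.

Without a prior, our problem amounts to approximating the inradius of a convex body from an oracle. Brieden et al. [7] show that randomized polynomial-time approximation of Euclidean radii loses a factor of order $\sqrt{D/\ln D}$. Khot and Naor [8] attain the same order for the $\ell_1$ diameter. The hidden-cap argument behind our two lower bounds in Section 5 comes from this line of work.

### 2.3 Transferability and Gradient Similarity

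Demontis et al. [9] relate transferability to gradient alignment by linearizing the loss. Yang et al. [10] bound transferability in terms of model smoothness and the least cosine similarity over all inputs. This is the closest precedent for our uniform alignment assumption. Charles et al. [11] construct transferable directions for linear classifiers trained on common data. In contrast to these works, we assume neither smoothness nor a data distribution, and we optimize over all attacks with a given query budget. We know of no earlier bound, upper or lower, of the order in Section 4.

## 3 Minimax Attack Framework

A *prior* is a map $v:\mathbb R^D\to\mathbb R^D$, typically the gradient of a surrogate loss $h$. Let $s(x)$ be the step obtained from $v(x)$ as in Section 2.1, with $s(x)=0$ when $v(x)=0$. Let $\mathcal F(v,\alpha,K)$ be the class of convex functions $f:\mathbb R^D\to\mathbb R$ satisfying
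$$f(0)<0\le\max_{\|z\|\le1}f(z) \tag{1}$$
and
$$g^\top s(x)\ge\alpha\|g\|_*\quad\text{for all }x\in\mathcal B_K,\ g\in\partial f(x). \tag{2}$$

Eq. (1) fixes the scale: an adversarial perturbation of norm at most one exists. Eq. (2) says that the transfer step achieves a fraction $\alpha$ of the best first-order gain. Under the $\ell_2$ norm, it bounds the cosine similarity used in [1]. Under the $\ell_\infty$ norm, it is the corresponding condition for the sign step.

An attack knows $v$, $\alpha$ and $K$. It may be randomized, makes at most $Q\ge1$ adaptive queries anywhere in $\mathbb R^D$, and succeeds if it outputs an adversarial point of $\mathcal B_K$. In our lower bounds, a query returns $f(x)$ and all of $\partial f(x)$. In our upper bounds, it is a *label query*, which reveals only whether $x$ is adversarial. Both therefore apply to the loss-value queries of [1].

The *optimal distortion* $K^*(\alpha,D,Q)$ is the infimum of the budgets $K$ such that, for every $v$, some attack succeeds with probability at least $1/2$ on every $f\in\mathcal F(v,\alpha,K)$. Increasing $K$ enlarges the ball and shrinks the class, so this property is monotone in $K$. For an affine target, $s(0)/\alpha$ is adversarial, which makes $1/\alpha$ the natural benchmark.

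## 4 Bounds under the $\ell_\infty$ Norm

In this section $\alpha\in(0,1)$ is fixed, and the constants $C$ and $\Delta_0$ depend only on $\alpha$. We write
$$\Delta=\frac{D}{\ln(Q+1)},\qquad \lambda=\ln\frac1\alpha,\qquad \Phi=\exp\sqrt{\lambda\ln\Delta}.$$

### 4.1 Lower Bound

**Theorem 1.** (Proof in Appendix A.1) *If $\Delta\ge\Delta_0$, there exist a budget $K\ge\Phi/(\ln\Delta)^C$, a surrogate $h$ and targets $f_1,\dots,f_N$, each a maximum of finitely many affine functions on $\mathbb R^D$, with the following properties.*

*(i) Under the $\ell_\infty$ norm, every $f_\theta$ lies in $\mathcal F(v,\alpha,K)$ for every selection $v(x)\in\partial h(x)$.*

*(ii) At every $x\in\mathcal B_K$, any subgradient of $f_\theta$ and any subgradient of $h$ have cosine similarity at least $1-C/\ln\Delta$.*

*(iii) For uniformly random $\theta$, every $Q$-query attack succeeds with probability at most $C/\sqrt{\ln\Delta}$, even if it knows $h$ and the list of targets.*

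The construction has blocks of coordinates numbered $0,\dots,J$, and a budget of about $\alpha^{-J}$. Each target has a secret pattern in every block, with weight of order $\alpha^j$ in block $j$. Its loss is a maximum of suffix sums over the blocks, so a suffix can be active only when $x$ correlates with its first pattern. The surrogate detects this correlation and points along the target's patterns in all later blocks. Those blocks carry a fraction $\alpha$ of the weight of the suffix, which gives Eq. (2).

A correlation of order $\alpha^{J-j}$ is enough to activate block $j$. To serve all the targets that one point can activate, block $j+1$ is made about $\alpha^{-2(J-j)}$ times larger than block $j$. The construction thus fits when $\alpha^{-J^2}\approx\Delta$, that is, when $\alpha^{-J}\approx\Phi$.

**Remark 1.** Property (ii) comes from one coordinate shared by all the models. It shows that adding a nearly perfect cosine similarity to Eq. (2) does not remove the lower bound.

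### 4.2 A Matching Attack

The upper bound starts from a geometric consequence of sharing a prior: a point close to the decision region of each of several targets is close to their intersection. This is an error bound in the tradition of Hoffman [12]. Both lemmas below hold for either norm.

**Lemma 1.** (Proof in Appendix A.2) *Let $f_1,\dots,f_m\in\mathcal F(v,\alpha,K)$ and $F_i=\{f_i\le0\}$. If $y\in\mathcal B_{K/2}$ is within distance $\tau$ of every $F_i$, then it is within distance $\tau/\alpha$ of $\bigcap_iF_i$.*

By the minimax theorem, it is enough to attack a known distribution of targets.

**Lemma 2.** (Proof in Appendix A.3) *Suppose that for every finitely supported distribution on $\mathcal F(v,\alpha,K)$, some point of $\mathcal B_K$ is adversarial with probability at least $p>0$. Then there is a distribution $\nu$ on $\mathcal B_K$ with $\nu\{f\ge0\}\ge p$ for every $f$ in the class. On every such $f$, Algorithm 1 outputs a point of $\mathcal B_{nK}$ that is adversarial except with probability at most $(1+Qnp/4)^{-1/2}$.*

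> **Algorithm 1.** Signed-sum attack
>
> **Input:** the distribution $\nu$; an integer $n\ge1$; the number of queries $Q$.
>
> 1. Draw $\lceil Q/2\rceil$ independent copies of $X=\sum_{k=1}^n\sigma_kx_k$, where the points $x_k\sim\nu$ and the uniform signs $\sigma_k$ are independent.
> 2. List $X$ and $-X$ for every copy. Query the labels of all listed points except the last.
> 3. Return an adversarial point if one was found, and the last listed point otherwise.

To verify the hypothesis of Lemma 2, we build one perturbation that fools most of a large random sample of targets. We split the sample into groups and add up perturbations that work for the separate groups. If no fixed point fools many targets, then removing one group's term returns the sum to the decision regions of most of that group. Lemma 1 turns this into a perturbation for the merged sample that is only about $1/\alpha$ times longer. After $J$ merges the sample is so large that success on it generalizes. The leave-one-out reasoning is borrowed from stability analysis [13].

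**Theorem 2.** (Proof in Appendix A.4) *Under the $\ell_\infty$ norm, let $\Delta\ge\Delta_0$ and $K\ge\Phi(\ln\Delta)^C$. For every prior $v$, there is an attack with at most $Q$ non-adaptive label queries that succeeds with probability at least $1-C/\sqrt{\ln\Delta}$ on every $f\in\mathcal F(v,\alpha,K)$.*

Theorems 1 and 2 together give
$$\ln K^*(\alpha,D,Q)=\sqrt{\ln(1/\alpha)\,\ln\Delta}+O_\alpha(\ln\ln\Delta). \tag{3}$$

**Remark 2.** By Eq. (3), raising the number of queries from one to any polynomial in $D$ improves the optimal distortion by at most a power of $\ln D$. This remains true if the queries return exact gradients.

**Remark 3.** The distribution $\nu$ depends on the whole field $v$. We prove that it exists, but give no efficient way to sample from it.

## 5 Extensions

### 5.1 The $\ell_2$ Norm

Under the $\ell_2$ norm a single merge is enough, because Euclidean margins generalize at a rate independent of the dimension.

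**Theorem 3.** (Proof in Appendix A.5) *Consider the $\ell_2$ norm and any $\alpha\in(0,1]$.*

*(i) For every prior $v$, integer $n\ge1$ and $K\ge2080\,n/\alpha$, there is an attack with one label query that fails with probability at most $(1+n/16)^{-1/2}$ on every $f\in\mathcal F(v,\alpha,K)$.*

*(ii) For $v(x)=x$ and $K<1/\alpha$, there is a distribution on $\mathcal F(v,\alpha,K)$ on which every $Q$-query attack succeeds with probability at most $(Q+1)e^{-\alpha^2D/2}$.*

*In particular, $1/\alpha\le K^*(\alpha,D,Q)\le10^5/\alpha$ whenever $\alpha^2\Delta\ge5$.*

### 5.2 Attacks that Use the Surrogate Locally

Call an attack *local* if it accesses the target and the surrogate only through their values and gradients at no more than $Q$ points. Both PRGF algorithms are local, because they query the target at every point where they compute a transfer gradient.

**Theorem 4.** (Proof in Appendix A.6) *For either norm and every $K>0$, there is a distribution of continuously differentiable convex targets satisfying Eq. (1) on which every local attack succeeds with probability at most $(Q+1)e^{-D/(8K^2)}$, even when the surrogate equals the target.*

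**Remark 4.** For $K\le\sqrt\Delta/5$ this probability is below $1/4$. No choice of sampling distribution, averaging weight or fixed search subspace in PRGF avoids the bound. Reaching the distortion of Theorems 2 and 3 requires access to the surrogate away from the queried points.

## 6 Conclusion

We studied the best worst-case distortion of a black-box attack on a convex loss with a uniformly aligned prior. For fixed $\alpha\in(0,1)$ and large $\Delta$, it is $\Theta(1/\alpha)$ under the $\ell_2$ norm. Under the $\ell_\infty$ norm it is $\exp\sqrt{\ln(1/\alpha)\ln\Delta}$, up to powers of $\ln\Delta$. The $\ell_\infty$ bounds are asymptotic and make no numerical prediction for a particular dataset. The lower bounds extend to any class of targets containing ours, whereas the upper bounds use convexity. It remains open whether they can be attained efficiently for natural families of surrogates.

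## Appendix A: Proofs

We use Hoeffding's inequality in the following form. A sum of $n$ independent variables with values in $[-c_i,c_i]$ exceeds its mean by at least $u>0$ with probability at most $\exp(-u^2/(2\sum_ic_i^2))$.

In A.1 and A.4, implied constants depend only on $\alpha$. We put $J_*=\sqrt{\ln\Delta/\lambda}$, so that $\Phi=\alpha^{-J_*}$, and take $\Delta_0$ large enough for the stated inequalities.

### A.1 Proof of Theorem 1

All our lower bounds use the following standard observation.

**Lemma 3.** *Let $f_\emptyset$ be a convex function that is negative on $\mathcal B_K$, and let $f$ be a random target. Suppose that for each $x\in\mathbb R^D$, with probability at least $1-\beta$, $f$ agrees with $f_\emptyset$ in a neighborhood of $x$. Then an attack whose only information about the draw of $f$ comes from $Q$ queries succeeds with probability at most $(Q+1)\beta$.*

*Proof.* Fix the attack's randomness and run it on $f_\emptyset$. This determines $Q$ queries and an output. With probability at least $1-(Q+1)\beta$, $f$ agrees with $f_\emptyset$ near all these points. The attack then behaves identically on $f$ and fails. ∎

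**Parameters.** Let $J$ be a large integer, to be chosen at the end. Put
$$\eta=\alpha/J,\qquad \gamma=\alpha+\eta<1,\qquad \epsilon=\gamma^{-J}/12.$$
Let $w_j=\gamma^j-\gamma^{j+1}$ for $0\le j<J$ and $w_J=\gamma^J$, so that $\sum_{j=k}^Jw_j=\gamma^k$. Set $L_0=2$ and, for $0\le j<J$,
$$M_j=\lceil L_j\gamma^{-2(J-j)}\rceil,\qquad L_{j+1}=\lceil1/\eta\rceil\,(M_0+\dots+M_j).$$
Finally, let $N=(Q+1)L_J$ and $d=\lceil J^2\gamma^{-2J}\ln N\rceil$.

We use one distinguished coordinate $x_0$, with unit vector $e_0$, and disjoint blocks $I_0,\dots,I_J$ of other coordinates. Block $I_j$ consists of $d$ rows of $L_j$ coordinates each. For each $\theta\in\{1,\dots,N\}$, a pattern $\Gamma_{\theta,j}\subset I_j$ contains one coordinate from every row. Define
$$a_{\theta,j}^\top x=\frac1d\sum_{i\in\Gamma_{\theta,j}}x_i-\frac1{dL_j}\sum_{i\in I_j}x_i,\qquad t_{\theta,j}(x)=w_j\,a_{\theta,j}^\top x.$$
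Then $\|a_{\theta,j}\|_1\le2$ and $\|a_{\theta,j}\|_2\le d^{-1/2}$.

The next lemma is the usual random construction of an averaging sampler; see [14].

**Lemma 4.** *The patterns can be chosen so that the following holds for all $x\in\mathcal B_{2\epsilon}$. For each $j<J$, fewer than $M_j$ indices $\theta$ satisfy $t_{\theta,j}(x)>1/3$. No index satisfies $t_{\theta,J}(x)>1/3$.*

*Proof.* The last claim follows from $t_{\theta,J}(x)\le4\epsilon\gamma^J=1/3$.

Fix $j<J$, and choose the elements of the patterns independently and uniformly in their rows. Put $\rho=2\gamma^{J-j}$. Since $w_j\le\gamma^j$, the inequality $t_{\theta,j}(x)>1/3$ implies $a_{\theta,j}^\top x/(2\epsilon)>\rho$. If the claim fails, then by linearity there are a set $T$ of $M_j$ indices and a vertex $y\in\{\pm1\}^{I_j}$ with
$$\sum_{\theta\in T}a_{\theta,j}^\top y>M_j\rho.$$
For fixed $T$ and $y$, the left side is $1/d$ times a centered sum of $M_jd$ independent variables in $[-1,1]$. The event therefore has probability at most
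$$\exp\big(-2M_jd\gamma^{2(J-j)}\big)\le\exp(-dL_j-M_j\ln N),$$
because $M_j\gamma^{2(J-j)}\ge L_j$ and $d\gamma^{2(J-j)}\ge\ln N$. There are at most $N^{M_j}2^{dL_j}$ pairs $(T,y)$, so the total probability is less than one. ∎

**The targets.** We work with budget $\epsilon$ and rescale at the end. For $0\le k\le J+1$, let
$$P_{\theta,k}(x)=\sum_{j=k}^J\big(t_{\theta,j}(x)-1\big),$$
so that $P_{\theta,J+1}=0$. Let $W(x)=5(\|x\|_\infty-\epsilon)-1$, and define
$$f_\theta(x)=\frac{x_0}{2\epsilon}-1+\max\{P_{\theta,0}(x),\dots,P_{\theta,J+1}(x),W(x)\}.$$
Then $f_\theta(0)=-1$.

Let $\sigma$ equal $1$ on the patterns of $\theta$, $-1$ on the rest of the blocks, and $0$ elsewhere. We have $a_{\theta,j}^\top\sigma=2-2/L_j\ge1$ for every $j$. Hence $P_{\theta,0}((J+2)\sigma)\ge1$, and
$$f_\theta\big((J+2)\sigma\big)\ge0. \tag{A.1}$$

**The surrogate.** For $i\in I_j$, let $h_i(x)$ be the maximum of $-x_i$ and the affine functions
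$$x_i+9\epsilon\big(t_{\theta,k}(x)-\tfrac23\big),\qquad\text{over all }(\theta,k)\text{ with }k<j\text{ and }i\in\Gamma_{\theta,j}. \tag{A.2}$$
For a small $\delta>0$, define
$$h(x)=x_0-1+\sum_{j=0}^J\delta^{j+1}\sum_{i\in I_j}h_i(x).$$

Let $x\in\mathcal B_\epsilon$, so that $2|x_i|<3\epsilon$. If some pair in Eq. (A.2) has $t_{\theta,k}(x)\ge1$, then $-x_i$ is inactive, and every subgradient of $h_i$ has $i$-th entry $1$. If all these pairs have $t_{\theta,k}(x)\le1/3$, then only $-x_i$ is active, and that entry is $-1$.

Besides $h_i$, only terms from later blocks depend on $x_i$, and they carry higher powers of $\delta$. All the $h_i$ have uniformly bounded subgradients. We may therefore fix $\delta$ so small that, for all $x\in\mathcal B_\epsilon$ and $v\in\partial h(x)$, the angle between $v$ and $e_0$ is at most $1/J$, and $s=\operatorname{sign}(v)$ has three properties:

- (a) $s_0=1$.
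- (b) If $t_{\theta,k}(x)\ge1$, then $s=1$ on $\Gamma_{\theta,j}$ for every $j>k$.
- (c) In each block, $s=-1$ on all but a fraction at most $\eta$ of the coordinates.

For (c), Lemma 4 shows that at most $M_0+\dots+M_{j-1}\le\eta L_j$ pairs $(\theta,k)$ with $k<j$ have $t_{\theta,k}(x)>1/3$. Each such pair affects $d$ of the $dL_j$ coordinates of $I_j$.

**Alignment.** Let $x\in\mathcal B_\epsilon$. Then $W(x)<0$, so $W$ is inactive. Hence $\partial f_\theta(x)$ is the convex hull of the vectors
$$g_k=\frac{e_0}{2\epsilon}+\sum_{j=k}^Jw_ja_{\theta,j}$$
over the active indices $k$. By the triangle inequality, it suffices to verify Eq. (2) for these vectors. The case $k=J+1$ follows from (a).

If $k\le J$ is active, then $P_{\theta,k}(x)\ge P_{\theta,k+1}(x)$, so $t_{\theta,k}(x)\ge1$. By Lemma 4, $k<J$. By (c), the mean of $s$ on each block is at most $-1+2\eta$. Thus $a_{\theta,k}^\top s\ge-2\eta$, and (b) gives $a_{\theta,j}^\top s\ge2-2\eta$ for $j>k$. Consequently,
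$$g_k^\top s\ge\frac1{2\epsilon}+2\gamma^{k+1}-2\eta\gamma^k=\frac1{2\epsilon}+2\alpha\gamma^k\ge\alpha\|g_k\|_1.$$

Every subgradient of $f_\theta$ at $x$ is $e_0/(2\epsilon)$ plus an orthogonal vector of Euclidean norm at most $d^{-1/2}$. Its angle with $e_0$ is at most $2\epsilon/\sqrt d\le1/J$. Its cosine similarity with $v$ is therefore at least $\cos(2/J)\ge1-2/J^2$.

**Success probability.** Let $f_\emptyset(x)=x_0/(2\epsilon)-1+\max\{0,W(x)\}$, which is at most $-1/2$ on $\mathcal B_\epsilon$. The functions $f_\theta$ and $f_\emptyset$ agree near $x$ in each of two cases:

- If $\|x\|_\infty>2\epsilon$, then $P_{\theta,k}(x)\le2\|x\|_\infty-1<W(x)$ for all $k\le J$.
- If $t_{\theta,j}(x)<1$ for every $j$, then $P_{\theta,k}(x)<0$ for all $k\le J$.

By Lemma 4, for any given $x$, at most $M_0+\dots+M_{J-1}\le\eta L_J$ indices fall under neither case. The surrogate does not depend on the chosen index. Lemma 3 therefore bounds the success probability by $(Q+1)\eta L_J/N\le1/J$.

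**Choice of $J$.** Since $\gamma\ge\alpha$, we have $M_0+\dots+M_j\le3L_j\alpha^{-2(J-j)}$. Hence
$$L_{j+1}\le\frac{6J}{\alpha}\,\alpha^{-2(J-j)}L_j,\qquad \ln L_J\le\lambda J^2+O(J\ln J).$$
It follows that $\ln N\le O(J^2)\ln(Q+1)$ and $d\le e^{O(J)}\ln(Q+1)$. The number of coordinates used is at most
$$1+(J+1)dL_J\le\ln(Q+1)\exp\big(\lambda J(J+C_1\ln J)\big)$$
for a constant $C_1$.

Take $J=\lfloor J_*-C_1\ln J_*\rfloor$. The exponent is then at most $\lambda J_*^2=\ln\Delta$, so the construction fits in $\mathbb R^D$. Any remaining coordinates enter only through $W$.

Finally, replace $x$ by $(J+2)x$ in all the functions. Eq. (A.1) gives Eq. (1), and the budget becomes
$$K=\frac{\epsilon}{J+2}\ge\frac{\alpha^{-J}}{12e(J+2)}\ge\frac{\Phi}{(\ln\Delta)^C}.$$
Since $J\ge J_*/2$, the bounds in (ii) and (iii) follow. ∎

### A.2 Proof of Lemma 1

Let $x$ be a point of $G=\bigcap_iF_i$ nearest to $y$, and suppose that $\rho=\|y-x\|>0$. Since $0\in G$, we have $\rho\le\|y\|$, so $x\in\mathcal B_K$.

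Separating $G$ from the open ball of radius $\rho$ around $y$ gives a vector $u$ in the normal cone of $G$ at $x$ with $\|u\|_*=1$ and $u^\top(y-x)=\rho$. Slater's condition holds at the origin. Hence $u=\sum_ic_ig_i$ with $c_i\ge0$ and $g_i\in\partial f_i(x)$, where the sum runs over the indices with $f_i(x)=0$.

For each such index, choose $y_i\in F_i$ with $\|y-y_i\|\le\tau$. Convexity gives $g_i^\top(y_i-x)\le0$, so $g_i^\top(y-x)\le\tau\|g_i\|_*$. By Eq. (2),
$$\rho\le\tau\sum_ic_i\|g_i\|_*\le\frac\tau\alpha\,u^\top s(x)\le\frac\tau\alpha.\qquad∎$$

### A.3 Proof of Lemma 2

For a finite set of targets, the points of $\mathcal B_K$ have only finitely many success patterns. Von Neumann's minimax theorem then gives a distribution $\nu$ with $\nu\{f\ge0\}\ge p$ for all these targets. For each $f$, this condition defines a weakly closed set of probability measures on $\mathcal B_K$, because $\{f\ge0\}$ is closed. By compactness, one $\nu$ works for the whole class.

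We use Kleitman's theorem [15]. If $b$ vectors in a normed space have norm at least one, then at most $\binom b{\lfloor b/2\rfloor}$ of their $2^b$ signed sums lie in any open ball of radius one. This fraction is at most $(b+1)^{-1/2}$. The theorem extends to seminorms by taking a quotient.

Fix $f$. The set $U=\{x:f(x)<0,\ f(-x)<0\}$ is open, convex and symmetric, and contains the origin. It is therefore the open unit ball of a seminorm. Every adversarial $x_k$ has seminorm at least one.

Let $b$ be the number of adversarial points among $x_1,\dots,x_n$. Conditioning on all the $x_k$ and on the signs of the non-adversarial ones gives $\Pr(X\in U)\le\mathbb E(b+1)^{-1/2}$. Since $b$ is binomial with success probability at least $p$,
$$\mathbb E\frac1{b+1}\le\int_0^1(1-pu)^n\,du\le\frac{1-e^{-np}}{np}\le\frac1{1+np/2}.$$
By Jensen's inequality, $\Pr(X\in U)\le(1+np/2)^{-1/2}$.

Algorithm 1 makes $2\lceil Q/2\rceil-1\le Q$ queries. Its output is adversarial unless every copy of $X$ lies in $U$. This event has probability at most
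$$(1+np/2)^{-\lceil Q/2\rceil/2}\le(1+Qnp/4)^{-1/2}.\qquad∎$$

### A.4 Proof of Theorem 2

We first attach a halfspace to each target, in a way that applies to both norms. Choose an adversarial $z\in\mathcal B_1$ and $g\in\partial f(z)$. Since $f(0)<f(z)$, we have $g\ne0$. Put $a_f=g/\|g\|_*$. Convexity gives $f(x)\ge\|g\|_*(a_f^\top x-1)$, and therefore
$$a_f^\top x\ge1\ \Rightarrow\ f(x)\ge0,\qquad\quad f(x)\le0\ \Rightarrow\ a_f^\top x\le1. \tag{A.3}$$
We say that $x$ *covers* $f$ if $a_f^\top x\ge1$.

Let $J=\lceil J_*\rceil$, $K_0=J^2\alpha^{-J}$ and $\Lambda=16J$. Fix a finitely supported distribution $\mu$ on $\mathcal F(v,\alpha,K_0)$, and put
$$p=\max_{x\in\mathcal B_{K_0}}\mu\{f:f(x)\ge0\}.$$
We will show that $p\ge1/(16JQ)$. We may assume that $p\le1/\Lambda$, since otherwise this is immediate.

Define $m_0=1$, and
$$R_j=\lceil\alpha^{-2(J-j)}\rceil,\qquad m_{j+1}=R_jm_j,\qquad \tau_j=\Big(\frac{\Lambda}{\alpha(\Lambda-3)}\Big)^j.$$
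Bernoulli's inequality gives $\tau_j\le2\alpha^{-j}$ for $j\le J$.

**Lemma 5.** *For each $0\le j\le J$, there is a rule that maps $m_j$ independent samples from $\mu$ to a point $z\in\mathcal B_{\tau_j}$, such that the expected fraction of the samples not covered by $z$ is at most $3j/\Lambda$.*

*Proof.* For $j=0$, take $z=\operatorname{sign}(a_f)$.

Suppose the rule exists for some $j<J$, and write $R=R_j$ and $\tau=\tau_j$. Split $m_{j+1}$ samples into $R$ groups of size $m_j$. Applying the rule to each group gives independent vectors $z_1,\dots,z_R$ with a common mean $\bar z$. Put
$$Y=\Lambda\sum_{r=1}^R(z_r-\bar z),\qquad Y_r=Y-\Lambda z_r.$$
Clip every coordinate of $Y$ and $Y_r$ to $[-K_0/2,K_0/2]$, obtaining $y$ and $y_r$. Then $y_r$ is independent of group $r$. Each coordinate of $y-y_r$ lies between zero and the corresponding coordinate of $\Lambda z_r$. Hence both $y-y_r$ and the clipping error $\xi_r=y-y_r-\Lambda z_r$ have norm at most $\Lambda\tau$.

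We first bound the clipping error. Let $S_r=\Lambda\sum_{r'\ne r}(z_{r'}-\bar z)$. For $J\ge256$ we have $\Lambda\tau\le K_0/8$. Thus, in a coordinate where $S_r$ has absolute value at most $K_0/4$, neither $Y$ nor $Y_r$ is clipped, and $\xi_r$ vanishes. Since $R\tau^2\le8\alpha^{-2J}$, a given coordinate violates this condition with probability at most
$$2\exp\Big(-\frac{K_0^2}{32R\Lambda^2\tau^2}\Big)\le2\exp(-J^2/2^{16})\le\frac1{\Lambda K_0}$$
for large $J$. For a sample $f$ in group $r$, the vector $a_f$ is independent of $S_r$ and has $\ell_1$ norm one. Summing over the coordinates gives
$$\mathbb E|a_f^\top\xi_r|\le\tau/K_0\le1/\Lambda. \tag{A.4}$$

Call a sample $f$ in group $r$ *good* if three conditions hold:

1. $z_r$ covers $f$.
2. $f(y_r)<0$ and $f(-y_r)<0$.
3. $|a_f^\top\xi_r|\le1$.

The first condition fails for an expected fraction at most $3j/\Lambda$ of the samples. The second fails with probability at most $2p\le2/\Lambda$, by independence. The third fails with probability at most $1/\Lambda$, by Eq. (A.4). The expected fraction of samples that are not good is therefore at most $3(j+1)/\Lambda$.

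For a good $f$, the point $y$ is within distance $\Lambda\tau$ of $y_r\in\{f\le0\}$. Also, Eq. (A.3) applied to $-y_r$ gives $a_f^\top y_r\ge-1$, so
$$a_f^\top y=a_f^\top y_r+\Lambda a_f^\top z_r+a_f^\top\xi_r\ge\Lambda-2.$$
By Lemma 1, there is a point $x$ with $\|y-x\|_\infty\le\Lambda\tau/\alpha$ and $f(x)\le0$ for every good $f$. If no sample is good, we take $x=y$. By Eq. (A.3), $a_f^\top x\le1$ for every good $f$. Hence $z=(y-x)/(\Lambda-3)$ lies in $\mathcal B_{\tau_{j+1}}$ and covers every good sample. ∎

Apply Lemma 5 with $j=J$. The sample size is
$$m=m_J\ge\alpha^{-J(J+1)}\ge\Delta\alpha^{-J}.$$
By Markov's inequality, with probability at least $1/2$ the point $z$ covers at least half of the samples. Round $2z$ to a nearest integer vector $\tilde z$. Since $\|a_f\|_1=1$, the vector $\tilde z$ covers every sample that $z$ covers. Moreover, $\|\tilde z\|_\infty\le4\alpha^{-J}+1/2\le K_0$.

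There are at most $(2K_0+1)^D$ integer points in $\mathcal B_{K_0}$. By Eq. (A.3), each of them covers at least half of the samples with probability at most $2^mp^{m/2}$. Therefore
$$\tfrac12\le(2K_0+1)^D(4p)^{m/2}.$$
Taking logarithms, we obtain for large $J$
$$\ln\frac1{4p}\le\frac{4D\ln(2K_0+1)}m\le4\alpha^J\ln(2K_0+1)\ln(Q+1)\le\ln(Q+1).$$
Thus $p\ge1/(4(Q+1))\ge1/(16JQ)$.

Now apply Lemma 2 with $n=64J^3$. The failure probability is at most $1/J$, and the output has norm at most $64J^5\alpha^{-J}\le\Phi(\ln\Delta)^C$. Since $\mathcal F(v,\alpha,K)\subset\mathcal F(v,\alpha,K_0)$, the theorem follows. ∎

### A.5 Proof of Theorem 3

*(i)* Let $m=\lceil(64/\alpha)^2\rceil$ and $K_0=32\sqrt m\le2080/\alpha$. Define $\mu$ and $p$ as in A.4, with this $K_0$ and the $\ell_2$ norm. Draw $f_1,\dots,f_m$ independently from $\mu$. Let $a_i=a_{f_i}$, which are unit vectors with a common mean $\bar a$. Put
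$$Y=4\sum_{i=1}^m(a_i-\bar a),\qquad Y_i=Y-4a_i.$$
Since $\mathbb E\|Y\|_2^2\le16m$, we have $Y\in\mathcal B_{K_0/2}$ with probability at least $15/16$.

Call $i$ *bad* if $Y_i\in\mathcal B_{K_0}$ and one of $\pm Y_i$ is adversarial for $f_i$. As $Y_i$ is independent of $f_i$, this has probability at most $2p$.

Suppose that $Y\in\mathcal B_{K_0/2}$. Then all the $Y_i$ lie in $\mathcal B_{K_0}$. For every $i$ that is not bad, $Y$ is within distance $4$ of $\{f_i\le0\}$, and $a_i^\top Y\ge3$ by Eq. (A.3). Lemma 1 and Eq. (A.3) give a vector $z=Y-x$ with $\|z\|_2\le4/\alpha$ and $a_i^\top z\ge2$ for all these $i$.

Let $\varphi(u)=\min\{1,\max\{0,u-1\}\}$. We have shown that
$$\mathbb E\sup_{\|z\|_2\le4/\alpha}\frac1m\sum_{i=1}^m\varphi(a_i^\top z)\ge\frac{15}{16}-2p.$$
For each fixed $z$ in this ball, $\mathbb E\varphi(a_1^\top z)\le p$ by Eq. (A.3). Since $\varphi$ is 1-Lipschitz, symmetrization and contraction [16] bound the left side by
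$$p+\frac8{\alpha m}\,\mathbb E\Big\|\sum_{i=1}^m\sigma_ia_i\Big\|_2\le p+\frac8{\alpha\sqrt m}\le p+\frac18,$$
where the $\sigma_i$ are independent uniform signs. Hence $p\ge1/4$, and Lemma 2 with $Q=1$ proves (i).

*(ii)* The prior is the gradient of $h(x)=\|x\|_2^2/2$. Let $a$ be uniform on $\{\pm D^{-1/2}\}^D$, and put
$$f_\emptyset(x)=\tfrac12(\alpha^2\|x\|_2^2-1),\qquad f_a(x)=\max\{a^\top x-1,\ f_\emptyset(x)\}.$$
Eq. (1) holds because $f_a(0)=-1/2$ and $f_a(a)\ge0$. The gradient of $f_\emptyset$ is a positive multiple of $v(x)$. Wherever the affine piece is active, $x\ne0$ and
$$a^\top x\ge\tfrac12(1+\alpha^2\|x\|_2^2)\ge\alpha\|x\|_2.$$
This proves Eq. (2). For fixed $x$, the same event has probability at most $e^{-\alpha^2D/2}$. Since $f_\emptyset<0$ on $\mathcal B_K$, Lemma 3 proves (ii).

For the last assertion, take $n=48$ in (i). When $\alpha^2\Delta\ge5$, the bound in (ii) is at most $(Q+1)^{-3/2}<1/2$. ∎

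### A.6 Proof of Theorem 4

Let $a$ be a uniform sign vector, scaled so that $\|a\|_*=1$. The quantity $r(x)=\|a\|_2\|x\|_2$ does not depend on the signs, and $r(x)\le\|x\|$ for both norms. Hence
$$f_\emptyset(x)=\frac{r(x)^2}{4K^2}-\frac12$$
is negative on $\mathcal B_K$.

Let $\psi(u)$ equal $0$ for $u\le-1/4$, $(u+1/4)^2$ for $|u|\le1/4$, and $u$ for $u\ge1/4$. This function is convex and continuously differentiable, with $0\le\psi'\le1$ and $\psi(u)\ge u$. Define both the target and the surrogate to be
$$f_a(x)=f_\emptyset(x)+\psi\big(a^\top x-1-f_\emptyset(x)\big).$$
The map $(A,B)\mapsto B+\psi(A-B)$ is convex and nondecreasing in both arguments, so $f_a$ is convex. Eq. (1) holds because $f_a(0)=-1/2$ and $f_a(x)\ge a^\top x-1$.

The functions $f_a$ and $f_\emptyset$ agree near $x$ unless
$$a^\top x\ge\frac14+\frac{r(x)^2}{4K^2}\ge\frac{r(x)}{2K}.$$
This is impossible at $x=0$. For $x\ne0$, the variable $a^\top x$ is a sum of independent signs whose squared coefficients add up to $r(x)^2/D$. The event therefore has probability at most $e^{-D/(8K^2)}$. A local attack learns about $a$ only through the value and gradient of $f_a$ at $Q$ points, so Lemma 3 completes the proof. ∎
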